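\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Cg}{\mathcal{C}^{+}}
\newcommand{\Lg}{\mathcal{L}^{+}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{frontmatter}

\title{ScoreFSM: Federated Submodular Maximization with the Optimal Ratio\\ at Every Byzantine Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In federated submodular maximization, $N$ clients with private objectives jointly choose an independent set of a rank-$r$ matroid on $d$ elements. With Byzantine clients, the best known guarantee, due to Tran, Truong, and Le, has ratio $1-\ee^{-(1-\bar\sigma)}$, where $\bar\sigma$ grows with the Byzantine rate. It also loses $2r\zeta$ to client heterogeneity $\zeta$, and a term quadratic in $r$ to discretization. We improve all three parts with ScoreFSM, a server-less protocol in which clients score each other's proposals. For any Byzantine fraction $\beta<1/2$, it reaches expected value $(1-1/\ee)((1-\eta)\OPT-c\,r\zeta)$ in $1/\eta$ rounds, with $c=1+2\beta\min\{1,\beta/(1-2\beta)\}<2$. A deterministic version that knows neither $\beta$ nor $\zeta$ has $c=3$, which still beats the earlier bound at $\bar\sigma=0$. With any number $N^+$ of good clients, the ratio is $1-\ee^{-1/\lfloor N/N^+\rfloor}$, and we prove that this is optimal. For modular objectives, $c$ is within a factor $10/9$ of the best constant attainable with $o(d)$ bits. It is tight as $\beta\to1/2$, and tight to second order as $\beta\to0$.
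\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}
Choosing a few representative items for data held by many parties is a task of Federated Submodular Maximization (FSM). Its standard solution is the federated continuous greedy algorithm \cite{rafiey}. In each of $1/\eta$ rounds, every client votes for the $r$ elements it likes best at the current fractional solution, and the solution takes a step of size $\eta$ along an aggregate of the votes.

Some clients may lie. For their decentralized architecture $\mathsf{DeFSM}$, Tran, Truong, and Le \cite[Theorem~1]{defsm} proved that the final solution has value at least
\begin{equation}
\big(1-\ee^{-(1-\bar\sigma)}\big)\OPT-2r\zeta-\frac{\eta m r^2}{2}. \label{eq:old}
\end{equation}
Here $\zeta$ measures heterogeneity, $m$ is the largest value of a single element, and the \emph{safety deficit} $\bar\sigma$ is the average share of the aggregate not accounted for by good votes. Their bound on $\bar\sigma$ adds a term for bad clients and a term for bad aggregation agents, each up to three times the corresponding fraction. At a trusted server, the mean has $\bar\sigma\le\beta_c$, the fraction of bad clients.

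\textbf{Problem. } Must Byzantine clients lower the ratio $1-1/\ee$? And how much of the additive loss in \eqref{eq:old} is necessary? We study both questions under the heterogeneity assumption of \cite{defsm}, with no trusted server, and with messages whose length is logarithmic in the size $d$ of the ground set.

\textbf{Challenges. } A better rule for aggregating votes does not help. Even nearly identical good clients can cast disjoint votes, among which worthless votes go unnoticed. We show that no such rule beats the ratio $1-\ee^{-(1-\beta_c)}$ (Proposition~\ref{prop:votes}). Full gradients would expose the worthless votes, but they cost $d$ numbers per client.

\textbf{Contributions. } In our protocol, $\mathsf{ScoreFSM}$, the members of a committee propose directions and then post one number for each proposal. A smart contract selects from these numbers alone. It may select a bad client's proposal, provided that this proposal helps the good clients. Table~\ref{tab:compare} compares the guarantees.
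\begin{itemize}
\item \underline{Optimal ratio}: With $N^+$ good clients out of $N$, we obtain the ratio $1-\ee^{-1/k}$ for $k=\lfloor N/N^+\rfloor$ (Theorem~\ref{thm:main}). No protocol with polynomially many value queries does better (Theorem~\ref{thm:ratio}). In particular, a Byzantine minority of unknown size leaves the ratio $1-1/\ee$ intact.
\item \underline{Smaller heterogeneity loss}: Given $\zeta$ and a bound $\beta<1/2$ on $\beta_c$, the loss drops from $2r\zeta$ to $(1-1/\ee)c\,r\zeta$, where $c<2$ always and $c=1+2\beta^2+O(\beta^3)$ for small $\beta$ (Theorem~\ref{thm:lottery}). Communication lower bounds account for the leading $1$ and, for modular objectives, for the term $2\beta^2$ and the limit $2$ (Theorem~\ref{thm:het}).
\item \underline{Fewer rounds}: A discretization loss of $\varepsilon\,\OPT$ takes $1/\varepsilon$ rounds, whereas \eqref{eq:old} requires at least $r/(2\varepsilon)$. No agents are used, and the cost of sampling a small committee decays exponentially in its size.
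\end{itemize}

\begin{table}[t]
\centering\small
\caption{Guarantees with all clients participating, with coefficients rounded up. Theorem~\ref{thm:lottery} holds in expectation and uses $\zeta$ and $\beta$. The last row uses $k=\lfloor N/N^+\rfloor$.}
\label{tab:compare}
\begin{tabular}{lllll}
\toprule
Result & Bad clients & Ratio & Heterogeneity loss & Discretization loss\\
\midrule
\cite[Theorem 1]{defsm} & through $\bar\sigma$ & $1-\ee^{-(1-\bar\sigma)}$ & $2r\zeta$ & $\eta mr^2/2$\\
Theorem~\ref{thm:main} & any minority & $1-1/\ee$ & $1.90\,r\zeta$ & $0.64\,\eta\,\OPT$\\
Theorem~\ref{thm:lottery} & any minority & $1-1/\ee$ & $1.27\,r\zeta$ & $0.64\,\eta\,\OPT$\\
Theorem~\ref{thm:lottery} & at most $30\%$ & $1-1/\ee$ & $0.92\,r\zeta$ & $0.64\,\eta\,\OPT$\\
Theorem~\ref{thm:main} & at least half & $1-\ee^{-1/k}$ & $1.19\,r\zeta$ & $0.40\,\eta\,\OPT$\\
\bottomrule
\end{tabular}
\end{table}

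Sections~\ref{sec:related} and~\ref{sec:background} cover earlier work and notation. Section~\ref{sec:solution} presents the protocol, Section~\ref{sec:analysis} its guarantees, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:conclusion} lists what remains open.

\section{Related Work}\label{sec:related}
\textbf{Conventional SM. } For centralized Submodular Maximization (SM), continuous greedy attains $1-1/\ee$ under any matroid constraint \cite{ccpv}. Badanidiyuru and Vondr\'ak \cite{bv} showed that it can take large steps if each direction is built greedily, and Lemma~\ref{lem:scores}(ii) is their argument applied to one client. Beating $1-1/\ee$ takes superpolynomially many value queries \cite{nw}. Our Theorem~\ref{thm:ratio} uses the hidden-set technique of \cite{nw,msv}.

\textbf{Federated SM. } With no adversary, Rafiey \cite{rafiey} proved the ratio $1-1/\ee$ with heterogeneity loss $r\zeta$. $\mathsf{RobustFSM}$ \cite{robustfsm} is a heuristic defense that lets clients choose between two candidate aggregates. To our knowledge, \cite{defsm} gives the only earlier approximation guarantee for FSM with Byzantine clients. We take from it the heterogeneity model and the use of a contract that decides on a few public numbers.

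\textbf{Robust aggregation and selection. } Having a committee evaluate proposed updates is an established idea in federated learning \cite{holdout,committee}. Keeping a short list against a bad majority comes from list-decodable learning \cite{csv}, and LiD-FL \cite{lidfl} maintains such a list by client votes. These works do not treat submodular objectives. Our second rule combines the trimmed mean \cite{yin} with the Clipped Linear Lottery, which Goldberg, Fanti, and Shah \cite{lottery} studied as a stable selection rule. What we add is a choice of its slope, and a regret bound, for adversarially perturbed values.

\textbf{Communication lower bounds. } Our Lemma~\ref{lem:hidden} follows the information-complexity method for multiparty set disjointness \cite{bjks,gronemeier}, and Theorem~\ref{thm:het}(i) uses essentially the disjointness instance. The Byzantine bounds need more general inputs, which must remain plausible under several different bad sets.

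\section{Preliminaries}\label{sec:background}
\subsection{Centralized Submodular Maximization}
Let $(E,\mathcal I)$ be a matroid of rank $r$ with $|E|=d$, and let $\mathcal P$ be the convex hull of the indicators $\one_S$, $S\in\mathcal I$. Let $f$ be monotone submodular with $f(\emptyset)=0$. Its multilinear extension $F(\bx)$ is the expected value of $f$ on a set that contains each $e$ independently with probability $\bx[e]$. We use three facts from \cite{ccpv}.
\begin{itemize}
\item[(F1)] $F$ is nonnegative, nondecreasing, and affine in each coordinate, and each partial derivative $\partial_eF$ is nonincreasing.
\item[(F2)] $\langle\one_S,\nabla F(\bx)\rangle\ge f(S)-F(\bx)$ for all $S\subseteq E$ and $\bx\in[0,1]^d$.
\item[(F3)] Randomized pipage rounding turns $\bx\in\mathcal P$ into $S\in\mathcal I$ with $\E f(S)\ge F(\bx)$, without evaluating $f$.
\end{itemize}

\subsection{Federated Submodular Maximization}
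Among the clients $\mathcal C=\{1,\dots,N\}$, an unknown set $\Cg$ of $N^+\ge1$ clients is good. The other $N^-$ are bad, and $\beta_c=N^-/N$. Good client $i$ holds a monotone submodular $f_i$ with $f_i(\emptyset)=0$ and extension $F_i$. From now on,
\[
f\triangleq\frac1{N^+}\sum_{i\in\Cg}f_i,\qquad \OPT\triangleq\max_{S\in\mathcal I}f(S),\qquad m\triangleq\max_{i\in\Cg,\,e\in E}f_i(\{e\}).
\]
We write $F$ for the extension of $f$ and $O$ for an optimal base. Note that $\OPT\le rm$. Throughout, we make the assumption of \cite{defsm}.

\begin{assumption}[Bounded heterogeneity]\label{ass:het}
Every good client $i$ satisfies $\|\nabla F_i(\bx)-\nabla F(\bx)\|_\infty\le\zeta$ on $\mathcal P$.
\end{assumption}

\section{ScoreFSM: Decentralized FSM with Scored Proposals}\label{sec:solution}
\subsection{Threat Model}
Clients post signed messages on a public board, which a smart contract provides together with public random coins. Good clients meet all deadlines. One adversary controls a fixed set of bad clients. It may know the good functions and may read the good messages of a step before posting its own, but it cannot predict future coins. A proposal that is missing or is not a base is replaced by a fixed default base, and a missing score by $0$.

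\subsection{Gain as the Aggregation Target}
The protocol has an integer parameter $k\ge1$ and runs $T=1/\eta$ rounds from $\bx^{(0)}=\mathbf 0$. Each round adds at most $k$ bases to the solution, each with weight $h\triangleq\eta/k$. Since $kTh=1$, all iterates lie in $\mathcal P$, as do the trial points below.

Fix a round with current solution $\bx$ and a committee $\mathcal L\subseteq\mathcal C$ of size $L$, and let $\Lg=\mathcal L\cap\Cg$. Every member $j$ proposes the indicator $\bw_j$ of a base. A good member builds it greedily. Starting from $S=\emptyset$, it adds, $r$ times, an element $e\notin S$ that maximizes $\partial_eF_j(\bx+h\one_S)$ subject to $S\cup\{e\}\in\mathcal I$.

\begin{definition}[Score, gain]\label{def:score}
The \emph{score} of proposal $j$ by a good client $i$, and the \emph{gain} of proposal $j$, are
\[
s_{ij}\triangleq\frac{F_i(\bx+h\bw_j)-F_i(\bx)}{h},\qquad
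\mu_j\triangleq\frac{F(\bx+h\bw_j)-F(\bx)}{h}=\frac1{N^+}\sum_{i\in\Cg}s_{ij}.
\]
For a bad member $i$, the score $s_{ij}$ is whatever it posts.
\end{definition}

\begin{lemma}[Good scores]\label{lem:scores}
(i) For all $i\in\Cg$ and $j\in\mathcal L$, $|s_{ij}-\mu_j|\le r\zeta$.
(ii) For all $j\in\Lg$,
\[
s_{jj}\ \ge\ a_j\triangleq(1-\eta)f_j(O)-F_j(\bx).
\]
\end{lemma}
\begin{proof}
(i) The difference $s_{ij}-\mu_j$ is the average of $\langle\bw_j,\nabla F_i-\nabla F\rangle$ over the segment from $\bx$ to $\bx+h\bw_j$. This segment lies in $\mathcal P$, and $\|\bw_j\|_1=r$.

(ii) Let $e_1,\dots,e_r$ be the greedy choices, $S_l=\{e_1,\dots,e_l\}$, and $\by_l=\bx+h\one_{S_l}$. Order $O=\{o_1,\dots,o_r\}$ so that $o_l\notin S_{l-1}$ and $S_{l-1}\cup\{o_l\}\in\mathcal I$. To do so, for $l=r,\dots,1$, augment $S_{l-1}$ from the $l$ elements of $O$ not yet numbered. By the greedy choice, (F1), and (F2),
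\[
s_{jj}=\sum_l\partial_{e_l}F_j(\by_{l-1})\ge\sum_l\partial_{o_l}F_j(\by_{l-1})\ge\langle\one_O,\nabla F_j(\by_r)\rangle\ge f_j(O)-F_j(\bx)-hs_{jj}.
\]
Hence $s_{jj}\ge(f_j(O)-F_j(\bx))/(1+h)\ge a_j$, because $1-\eta\le1/(1+h)\le1$.
\end{proof}

The numbers $a_j$ are defined for all good clients and do not depend on the committee. Their average is
\begin{equation}
\frac1{N^+}\sum_{j\in\Cg}a_j=(1-\eta)\OPT-F(\bx). \label{eq:avg}
\end{equation}
We therefore look for a proposal whose gain is close to this average, whoever made it.

\subsection{The $\mathsf{Quorum}$ Rule}
Let $q\triangleq\lfloor L/(k+1)\rfloor+1$. All members start \emph{unused}. While at least $q$ members are unused, the rule repeats two steps:
\begin{enumerate}
\item \emph{Select:} for each proposal, find its $q$-th largest score among the unused members, and select a proposal for which this value is largest.
\item \emph{Use:} mark as used the $q$ unused members that score this proposal highest.
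\end{enumerate}
Ties are broken by index. There are at most $k$ selections, since $(k+1)q>L$. For $k=1$, the rule simply selects a proposal with the best median score.

\begin{lemma}[Gain of the selected list]\label{lem:quorum}
If $|\Lg|\ge q$, then some selected proposal $j$ has $\mu_j\ge\max_{l\in\Lg}s_{ll}-3r\zeta$.
\end{lemma}
\begin{proof}
Fewer than $q$ members remain unused at the end, so some good member is used. Consider the first selection $j$ that uses a good member $i$, and fix $l\in\Lg$. Just before this selection, all of $\Lg$ is unused. By Lemma~\ref{lem:scores}(i), each member of $\Lg$ gives proposal $l$ a score of at least $s_{ll}-2r\zeta$. The $q$-th largest unused score of $l$ is thus at least $s_{ll}-2r\zeta$, and so is that of $j$. Hence $s_{ij}\ge s_{ll}-2r\zeta$, and $\mu_j\ge s_{ij}-r\zeta$ finishes the proof.
\end{proof}

\subsection{The $\mathsf{Lottery}$ Rule}
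The second rule is for $\mathcal L=\mathcal C$ and $k=1$. It is given $\zeta$ and an integer $b$ with $N^-\le b<N/2$. Set
\begin{equation}
n\triangleq N-b,\qquad\beta\triangleq\frac bN,\qquad\rho\triangleq\min\Big\{1,\frac{\beta}{1-2\beta}\Big\},\qquad W\triangleq2\rho r\zeta. \label{eq:params}
\end{equation}
\begin{enumerate}
\item \emph{Trim:} for each proposal $j$, drop its $b$ largest and $b$ smallest scores, and let $\hat\mu_j$ be the mean of the rest.
\item \emph{Clip:} set $p_j=\min\{1,\max\{0,(\hat\mu_j-\tau)/W\}\}$, with $\tau$ chosen so that $\sum_jp_j=n$. Such a $\tau$ exists by continuity. If $W=0$, let $\mathbf p$ be the indicator of the $n$ largest estimates instead.
\item \emph{Draw:} with fresh coins, select one proposal $J$, where $\Pr[J=j]=p_j/n$.
\end{enumerate}

\begin{lemma}[Gain of the lottery]\label{lem:lottery}
Whatever the bad clients post,
(i) $|\hat\mu_j-\mu_j|\le W/2$ for every $j$, and
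(ii) $\E\mu_J\ge\frac1{N^+}\sum_{j\in\Cg}\mu_j-\beta W$.
\end{lemma}
\begin{proof}
(i) Subtract $\mu_j$ from all scores of proposal $j$, and let $g_1\le\dots\le g_{N^+}$ be the resulting good values. They sum to $0$ and lie in $[-r\zeta,r\zeta]$. The $l$-th smallest of all $N$ values is at most $g_l$, and $N-b\le N^+$. So $\hat\mu_j-\mu_j$ is at most the mean of $g_{b+1},\dots,g_{N-b}$, which is at most the mean of $g_{b+1},\dots,g_{N^+}$. The latter is at most $r\zeta$, and it also equals
\[
-\frac{g_1+\dots+g_b}{N^+-b}\le\frac{b\,r\zeta}{N-2b}.
\]
Thus $\hat\mu_j-\mu_j\le\rho r\zeta$. The other direction is symmetric.

(ii) Let $H$ consist of the $n$ good clients with the largest gains. Its mean gain is at least that of $\Cg$, so it suffices to compare with $H$. If $W=0$, the estimates are exact and the claim is immediate. Otherwise $b\ge1$. Put $y_j=1-p_j$ for $j\in H$ and $y_j=p_j$ for $j\notin H$. Since $\sum_jp_j=|H|$, the sums of $y_j$ inside and outside $H$ have the same value $Y$. Whenever $y_j>0$, the definition of $p_j$ and (i) give
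\[
\mu_j\le\tau+W\big(\tfrac32-y_j\big)\quad\text{if }j\in H,\qquad
\mu_j\ge\tau+W\big(y_j-\tfrac12\big)\quad\text{if }j\notin H.
\]
Applying Cauchy--Schwarz on $H$ and on its complement, and then maximizing over $Y$,
\[
\sum_{j\in H}\mu_j-\sum_jp_j\mu_j=\sum_{j\in H}y_j\mu_j-\sum_{j\notin H}y_j\mu_j
\le W\Big(2Y-\sum_jy_j^2\Big)\le W\Big(2Y-\frac{Y^2}{n}-\frac{Y^2}{b}\Big)\le W\,\frac{nb}{N}.
\]
Dividing by $n$ proves the claim.
\end{proof}

\textbf{Remark. } Selecting the largest estimate would bound the loss only by $W$, which is of order $\beta$. The lottery gains a second factor $\beta$.

\subsection{Decentralization}
\subsubsection{Protocol}
A round of $\mathsf{ScoreFSM}$ has four steps.
\begin{enumerate}
\item \underline{Committee.} The contract draws a uniformly random set $\mathcal L$ of $L$ clients.
\item \underline{Proposals.} Each member $j$ posts $\bw_j$ as a list of $r$ indices.
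\item \underline{Scores.} Each member $i$ posts $s_{ij}$ for all $j\in\mathcal L$.
\item \underline{Selection.} The contract runs $\mathsf{Quorum}$ or $\mathsf{Lottery}$. For each selection $j$, every client sets $\bx\leftarrow\bx+h\bw_j$.
\end{enumerate}
After round $T$, the clients apply (F3) with public coins and so obtain the same set $S$.

\subsubsection{Complexity}
A round posts $Lr$ indices and $L^2$ scores. Besides checking the proposals, the contract spends $O(kL^2)$ time, using linear-time selection. A member downloads $Lr$ indices and any other client at most $kr$. In $\mathsf{DeFSM}$ with sample size $L$, every client downloads several aggregates of up to $Lr$ entries each. The price of $\mathsf{ScoreFSM}$ is that a member computes $r$ gradients per round instead of one, and reveals $L$ scores. Full participation puts $N^2$ scores on the board.

\section{Analysis}\label{sec:analysis}
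We turn the one-round bounds into end-to-end guarantees with one recursion. Suppose that, for some $\theta\in[0,1]$ and $A\in\mathbb R$, every round satisfies
\begin{equation}
\E\big[F(\bx^{(t)})-F(\bx^{(t-1)})\mid\text{earlier rounds}\big]\ \ge\ \theta\big(A-F(\bx^{(t-1)})\big). \label{eq:step}
\end{equation}
By induction, $A-\E F(\bx^{(T)})\le(1-\theta)^TA$. Therefore
\begin{equation}
\E F(\bx^{(T)})\ \ge\ \big(1-\ee^{-\theta T}\big)A, \label{eq:unroll}
\end{equation}
where the case $A<0$ follows from $F\ge0$. By (F3), the same bound holds for $\E f(S)$.

\subsection{Guarantee at Every Byzantine Rate}
\begin{theorem}[Convergence with $\mathsf{Quorum}$]\label{thm:main}
Let $k\ge\lfloor N/N^+\rfloor$. With $L=N$, every run satisfies
\[
F(\bx^{(T)})\ \ge\ \big(1-\ee^{-1/k}\big)\big((1-\eta)\OPT-3r\zeta\big).
\]
With any committee size $L$, and against any adversary,
\[
\E F(\bx^{(T)})\ \ge\ \big(1-\ee^{-(1-\delta)/k}\big)\big((1-\eta)\OPT-3r\zeta\big),\qquad
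\delta\triangleq\Pr\big[|\Lg|<q\big]\le\ee^{-2L\left(\frac{N^+}{N}-\frac1{k+1}\right)^2}.
\]
\end{theorem}
\begin{proof}
\emph{Committee.} The condition on $k$ means that $N^+/N>1/(k+1)$, and $|\Lg|<q$ means that $|\Lg|\le L/(k+1)$. Hoeffding's inequality for sampling without replacement \cite{hoeffding} gives the bound on $\delta$.

\emph{Progress.} Condition on the earlier rounds and let $\bx=\bx^{(t-1)}$. By monotonicity, the round increases $F$ by at least $h\mu_j\ge0$ for every selected $j$. If $|\Lg|\ge q$, then by Lemmas~\ref{lem:scores}(ii) and~\ref{lem:quorum} the increase is at least
\[
h\Big(\frac1{|\Lg|}\sum_{j\in\Lg}a_j-3r\zeta\Big).
\]
Given its size, $\Lg$ is a uniformly random subset of $\Cg$, so the average here has expectation \eqref{eq:avg}.

\emph{Recursion.} Thus \eqref{eq:step} holds with $\theta=(1-\delta)h$ and $A=(1-\eta)\OPT-3r\zeta$, and \eqref{eq:unroll} gives the second claim. If $L=N$, then $\Lg=\Cg$ and $\delta=0$, and every inequality holds without expectations.
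\end{proof}

\textbf{Remark (comparison). } With a good majority we take $k=1$, and the protocol needs neither $\beta_c$ nor $\zeta$. We have $3(1-1/\ee)<2$, and $(1-1/\ee)\eta\,\OPT\le\eta mr^2/2$ for $r\ge2$. The first bound therefore improves on \eqref{eq:old} even at $\bar\sigma=0$. For a fixed $\beta_c<1/2$, a committee of size $O(\log(1/\eta))$ already gives $\delta\le\eta$. Without a good majority, the ratio for $k=\lfloor N/N^+\rfloor$ is strictly larger than the mean's $1-\ee^{-(1-\beta_c)}$ unless $N^+$ divides $N$, in which case the two agree.

\subsection{A Smaller Heterogeneity Loss}
\begin{theorem}[Convergence with $\mathsf{Lottery}$]\label{thm:lottery}
Let $N^-\le b<N/2$ and $c\triangleq1+2\beta\rho<2$, with the notation of \eqref{eq:params}. Against any adversary:

(i) $\E F(\bx^{(T)})\ge(1-1/\ee)\big((1-\eta)\OPT-c\,r\zeta\big)$.

(ii) If $T=1$ and each good client proposes a base that is $\alpha$-approximate for its own function, then $\E f(S)\ge\alpha\,\OPT-c\,r\zeta$. For modular functions, the greedy proposals give $\alpha=1$.
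\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:lottery}(ii) and~\ref{lem:scores}(i), in every round
\[
\E\mu_J\ \ge\ \frac1{N^+}\sum_{j\in\Cg}s_{jj}-r\zeta-\beta W\ =\ \frac1{N^+}\sum_{j\in\Cg}s_{jj}-c\,r\zeta .
\]
For (i), Lemma~\ref{lem:scores}(ii) and \eqref{eq:avg} give \eqref{eq:step} with $\theta=\eta$ and $A=(1-\eta)\OPT-c\,r\zeta$. For (ii), we have $\bx=\mathbf0$ and $h=1$, so $f(S)=\mu_J$ and $s_{jj}\ge\alpha f_j(O)$ for every good $j$.
\end{proof}

At $\beta=0.3$, we get $c=1.45$ and a heterogeneity loss below $0.92\,r\zeta$. This is less than the loss $r\zeta$ stated in \cite{rafiey} for the case with no adversary.

\textbf{Remark (sampled gradients). } The theorems assume exact evaluation of the $F_i$. Each partial derivative is the mean of a $[0,m]$-valued random variable, so $\mathrm{poly}(d,N,T,1/\xi)$ value queries estimate all the needed ones within $\xi m$ with high probability. A score is a sum of $r$ partial derivatives. Each good score and each trimmed mean is then off by at most $r\xi m$, and each greedy choice by at most $2\xi m$. The three lemmas, and hence both theorems, lose only $O(r\xi m)$. The same holds for rounding the scores to this precision.

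\section{Lower Bounds}\label{sec:lower}
We now allow any randomized protocol. The board and the public coins determine who posts next and, at the end, the output $S$. A good client's messages depend on its function, the board, and the coins. The protocol may know $N^+$ and $\zeta$. All instances use the constraint $|S|\le r$.

We use the following construction twice. Let $U$ and $O$ be disjoint, and let $\varphi$ and $\chi$ be nonnegative, nonincreasing, and convex, with value $1$ at $0$. Then
\begin{equation}
S\mapsto1-\varphi(|S\cap U|)\,\chi(|S\cap O|) \label{eq:product}
\end{equation}
is monotone submodular, because each marginal gain is a product of two nonnegative factors that do not increase with $S$. Truncating at a positive constant preserves both properties.

\subsection{Votes Alone Do Not Suffice}
Call a protocol \emph{vote-only} if, in each of $T$ rounds, it announces a point $\bx\in\mathcal P$, and each good client $j$ posts only a maximizer of $\langle\bw,\nabla F_j(\bx)\rangle$ over $\mathcal P$. This covers $\mathsf{DeFSM}$ with any aggregation rule and any rounding.

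\begin{proposition}[Limit of vote-only protocols]\label{prop:votes}
Let $r\ge2$ and $d\ge Nr+(T+1)r^3$. For every vote-only protocol and every $N^+$, there are an instance with $\OPT\ge1$ and $r\zeta=2/r$, and an attack, such that $\E f(S)\le1-\ee^{-(1-\beta_c)}+O(1/r)$.
\end{proposition}
\begin{proof}
\emph{Instance.} Take disjoint $r$-sets $E_1,\dots,E_N$, and let $Z$ be the rest of $E$. Draw $\Cg$ and an $r$-set $O\subseteq Z$ uniformly and independently. With $U=\bigcup_{j\in\Cg}E_j$, let
\[
g(S)=1-(1-1/r)^{|S\cap U|}\big(1-|S\cap O|/r\big),\qquad f_j(S)=g(S)+2|S\cap E_j|/r^2 .
\]
Then $f(O)=1$, and Assumption~\ref{ass:het} holds with $\zeta=2/r^2$. Each bad client $j$ always votes for $E_j$.

\emph{Good votes.} Let $\pi=\prod_{e\in U}(1-\bx[e]/r)$ and $\bx(O)=\sum_{e\in O}\bx[e]$. The extension of $g$ is $1-\pi\,(1-\bx(O)/r)$. All its partial derivatives are at most $\pi/r+1/r^2$. If $\bx(O)<1$, those on $U$ exceed $\pi/r-1/r^2$, and so each good client $j$ also votes for $E_j$.

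\emph{Coupling.} Consider the run in which every client $j$ always votes for $E_j$. It is independent of $(\Cg,O)$. By Markov's inequality, each of its $T$ points, and the indicator of its output, has $\bx(O)\ge1$ with probability at most $r^2/|Z|$. So, except with probability $1/r$, the real run equals this run and its output misses $O$. In this run, $\E|S\cap U|\le(1-\beta_c)r$. By Jensen's inequality, the real output has expected value at most $1-(1-1/r)^{(1-\beta_c)r}+3/r$. Some fixed $(\Cg,O)$ attains this bound.
\end{proof}

\subsection{The Ratio Is Optimal}
\begin{theorem}[Limit on the ratio]\label{thm:ratio}
Let $k=\lfloor N/N^+\rfloor$ and $0<\varepsilon\le1/3$. Let $\varepsilon r$ be an integer, $D=\lceil4^{1/\varepsilon}r\ln(1/\varepsilon)\rceil$, and $d\ge kD$. Suppose the good clients access their functions by at most $Q$ value queries in total. Then there are an instance with $\zeta=0$ and $\OPT=1-\varepsilon$, and an attack, such that
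\[
\E f(S)\le1-\ee^{-1/k}+(Q+1)2^{-r}.
\]
\end{theorem}
\begin{proof}
\emph{Reference run.} Take disjoint blocks $E_1,\dots,E_k\subseteq E$ of size $D$, and $k$ disjoint groups of $N^+$ clients. Let group $l$ follow the protocol with the function
\[
\psi_l(S)=\min\big\{1-\varepsilon,\ 1-\ee^{-|S\cap E_l|/r}\big\},
\]
and let the remaining clients post fixed messages. Some $l$ has $\E|S\cap E_l|\le r/k$, and then $\E\psi_l(S)\le1-\ee^{-1/k}$ by Jensen's inequality.

\emph{Instance.} Make group $l$ good, and let all other clients keep their strategies. Draw a uniformly random $r$-set $O\subseteq E_l$. Let $\chi(y)=\ee^{-y}$ on $[0,\varepsilon]$, continued by its tangent $\chi(y)=\ee^{-\varepsilon}(1+\varepsilon-y)$ on $[\varepsilon,1]$. Give every good client the function
\[
f(S)=\min\big\{1-\varepsilon,\ 1-\ee^{-|S\cap(E_l\setminus O)|/r}\chi(|S\cap O|/r)\big\}.
\]
It is a truncation of a function of the form \eqref{eq:product}, and $f(O)=1-\varepsilon$.

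\emph{Coupling.} Since $\chi(y)\le\ee^{-y}$, we have $f(X)=\psi_l(X)$ unless both $|X\cap E_l|<r\ln(1/\varepsilon)$ and $|X\cap O|>\varepsilon r$. For a fixed $X$, this happens with probability at most
\[
\binom{r}{\varepsilon r}\Big(\frac{r\ln(1/\varepsilon)}{D}\Big)^{\varepsilon r}\le2^r4^{-r}.
\]
The reference run is independent of $O$. Except with probability $(Q+1)2^{-r}$, the functions $f$ and $\psi_l$ agree on its output and on all queries of group $l$. In that case, the real run with the same coins is identical. Averaging over $O$ completes the proof.
\end{proof}
Take $d=kD$, and let $r\to\infty$ and then $\varepsilon\to0$. This shows that no protocol with polynomially many queries improves the ratio of Theorem~\ref{thm:main}, for any $N$ and $N^+$, whatever its heterogeneity term.

\subsection{The Heterogeneity Loss Is Nearly Optimal}
Here $N$ and $r$ are fixed, $d=rD$, and $D\to\infty$. An $N\times D$ nonnegative matrix defines modular functions: each column $\bv$ stands for $r$ elements, each of weight $v_i$ to client $i$. Call a protocol \emph{sublinear} if, for every fixed finite set of weights, it posts $o(d)$ bits in total on such inputs. For fixed $T$, $\mathsf{ScoreFSM}$ needs only $O(\log d)$ bits.

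Call two vectors \emph{adjacent} if they differ in exactly one coordinate. The next lemma shows that a column cannot be found if each of its entries looks ordinary to the client holding it.

\begin{lemma}[Hidden column]\label{lem:hidden}
Let $\Gamma\subset\mathbb R^N$ be finite and connected under adjacency, with $|\Gamma|\ge2$. Let $\bv^*$ be such that, for each $i$, some $\bv\in\Gamma$ has $v_i=v_i^*$. Suppose client $i$ holds row $i$ of an $N\times D$ matrix, and all clients follow a protocol that posts $B=o(D)$ bits and outputs at most $r$ column indices. Then there is a matrix with a distinguished column $\bv^*$, and all other columns in $\Gamma$, whose distinguished column is output with probability $o(1)$.
\end{lemma}
\begin{proof}
\emph{Random input.} Independently for each index $z$, draw a uniformly random adjacent pair $M_z\subseteq\Gamma$, and let column $V_z$ be a uniformly random member of $M_z$. Let $\omega$ denote all coins and $\Pi$ the transcript. The columns are independent given $(M,\omega)$, so the mutual informations satisfy
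\[
\sum_zI(V_z;\Pi\mid M,\omega)\le I(V;\Pi\mid M,\omega)\le B+1.
\]
Draw a uniform index $Z$ and put $R=(Z,(M_z)_{z\ne Z},\omega)$. Let $P_{\bv}$ be the law of $(R,\Pi)$ when column $Z$ is overwritten by $\bv$.

\emph{Columns of $\Gamma$.} Since $R$ is independent of $(M_Z,V_Z)$, we get $I(V_Z;R,\Pi\mid M_Z)\le(B+1)/D=o(1)$. The left side is the average, over adjacent pairs $\{\bv,\bv'\}$, of the Jensen--Shannon divergence of $P_{\bv}$ and $P_{\bv'}$. By Pinsker's inequality, these two laws are at total variation distance $o(1)$. By connectivity, the same holds for any two vectors of $\Gamma$.

\emph{The column $\bv^*$.} Given $R$, each column other than $Z$ has just one undetermined entry, so the rows are independent. Hence
\[
P_{\bv}(\Pi=\pi\mid R)=\prod_ig_i(v_i),
\]
where $g_i(v_i)=g_i(v_i;R,\pi)$ is the probability that row $i$ is consistent with the messages of client $i$ in $\pi$. Fix $\bu\in\Gamma$. If $\bv,\bv'\in\Gamma$ differ only at $i$, then $g_i(v_i')/g_i(v_i)$ is the likelihood ratio of $P_{\bv'}$ to $P_{\bv}$. It tends to $1$ in probability under $P_{\bv}$, and therefore under $P_{\bu}$.

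For each $i$, follow a path in $\Gamma$ from $\bu$ to a vector whose $i$-th entry is $v_i^*$, and multiply these ratios over the steps that change coordinate $i$. This gives $g_i(v_i^*)/g_i(u_i)\to1$ in probability under $P_{\bu}$. The product over $i$ is the likelihood ratio $\Lambda$ of $P_{\bv^*}$ to $P_{\bu}$. So their total variation distance, which equals $\E_{P_{\bu}}\max\{0,1-\Lambda\}$, is $o(1)$.

\emph{Output.} Without overwriting, $Z$ is independent of the output and belongs to it with probability at most $r/D$. The law of $(R,\Pi)$ is then a mixture of the $P_{\bv}$ with $\bv\in\Gamma$, and so it is within $o(1)$ of $P_{\bv^*}$. Hence $Z$ is output with probability $o(1)$ under $P_{\bv^*}$ as well. Fix the matrix and $Z$ by averaging.
\end{proof}

\begin{theorem}[Limit on the heterogeneity loss]\label{thm:het}
Consider a sublinear protocol on modular instances.

(i) If it guarantees $\E f(S)\ge\alpha(\OPT-c'r\zeta)$ with $\alpha>0$ when all clients are good, then $c'\ge1-1/(\alpha N)$.

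(ii) Let $1\le b<N/2$ and $\kappa\triangleq b/n=\beta/(1-\beta)$. If it guarantees $\E f(S)\ge\OPT-c'r\zeta$ against $b$ bad clients, then $c'\ge1+\kappa\rho$. If $\beta\le1/4$, then also
\[
c'\ge1+2\kappa^2\Big(1-\frac1{\lfloor1/(2\beta)\rfloor}\Big).
\]
\end{theorem}
\begin{proof}
(i) Apply Lemma~\ref{lem:hidden} with $\Gamma$ consisting of $\mathbf0$ and the unit vectors, and with $\bv^*$ the all-ones vector. Assumption~\ref{ass:het} holds with $\zeta=1$, while $\OPT=r$ and $\E f(S)\le r/N+o(1)$. Hence $\alpha(1-c')\le1/N$.

(ii) Take disjoint sets $\mathcal B_1,\dots,\mathcal B_K$ of $b$ clients each, and let $\mathcal B_0$ be the remaining clients. For $l=1,\dots,K$, let $\nu_l(\bv)$ be the mean of $\bv$ outside $\mathcal B_l$, and let $\bar\nu$ be the average of $\nu_1,\dots,\nu_K$. Call $\bv$ \emph{admissible} if $|v_i-\nu_l(\bv)|\le1$ for all $l\ge1$ and $i\notin\mathcal B_l$. For a parameter $\gamma\in[0,1]$, let $\bu$ equal $1$ on $\mathcal B_0$ and $1+\gamma$ elsewhere. It is admissible, and $\bar\nu(\bu)=1+(K-1)\kappa\gamma$.

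\emph{Reduction.} Suppose that every client $i$ has an admissible \emph{witness} $\bv^i$ with $v^i_i-\bar\nu(\bv^i)=u_i$. We claim that $c'\ge\bar\nu(\bu)$. Shift each witness by a constant so that $\bar\nu(\bv^i)=0$. For a small $\varepsilon>0$, join $\mathbf0$ to $(1-2\varepsilon)\bv^i$ by a finite path of adjacent vectors that stays within $\ell_\infty$-distance $\varepsilon$ of the segment between them. Let $\Gamma$ be the union of these paths. Its vectors are admissible and have $\bar\nu\le\varepsilon$.

Lemma~\ref{lem:hidden} applies with $\bv^*=(1-2\varepsilon)\bu$, where the protocol is run after adding a constant $C$ that makes all weights nonnegative. Let all clients follow the protocol on the resulting matrix. For each $l$, this same run is an attack by $\mathcal B_l$ on an instance with $\zeta=1$. Averaged over $l$, the optimum is at least $r(C+(1-2\varepsilon)\bar\nu(\bu))$, and the expected value of the output is at most $r(C+\varepsilon)+o(1)$. Letting $D\to\infty$ and then $\varepsilon\to0$ proves the claim.

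For $i\in\mathcal B_0$, the $i$-th unit vector times $n/(n-1)$ is a witness, since $n\ge2$. By symmetry, it remains to find one for $i\in\mathcal B_1$.

\emph{First bound.} Take $K=2$ and $\gamma=\rho$. On $\mathcal B_1$, choose entries in $[0,1+\rho]$ with sum $\rho n$ and $v_i=1+\rho$. This is possible because $\rho=\min\{1,b/(n-b)\}$ satisfies $1+\rho\le\rho n\le b(1+\rho)$. Put the negatives of these entries on $\mathcal B_2$, and $0$ on $\mathcal B_0$. Then $\nu_2=\rho$ and $\nu_1=-\rho$. The vector is admissible with $\bar\nu=0$, so it is a witness, and $c'\ge1+\kappa\rho$.

\emph{Second bound.} Take $K=\lfloor1/(2\beta)\rfloor\ge2$ and $\gamma=2\kappa/K$. Put $2$ on $\mathcal B_1$, $0$ on $\mathcal B_2,\dots,\mathcal B_K$, and $(n-2b)/|\mathcal B_0|$ on $\mathcal B_0$. The last value lies in $[0,2(1-2\kappa)]$, because $|\mathcal B_0|\ge N/2$ and $\kappa\le1/3$. Then $\nu_1=1-2\kappa$ and $\nu_l=1$ for $l\ge2$. The vector is admissible with $\bar\nu=1-\gamma$, so it is a witness, and $c'\ge1+2\kappa^2(K-1)/K$.
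\end{proof}

\textbf{How close are the bounds? } Part (i) and Theorem~\ref{thm:ratio} show that, for large $N$, Theorem~\ref{thm:lottery}(i) has both constants optimal at $\beta=0$. At every $\beta<1/2$, its $c$ is within a factor $2+O(1/N)$ of optimal. For modular objectives, we compare Theorem~\ref{thm:lottery}(ii) with part (ii). Both constants are $1+2\beta^2+O(\beta^3)$ as $\beta\to0$, and both tend to $2$ as $\beta\to1/2$. In between,
\[
\frac{1+2\beta\rho}{1+\kappa\rho}=
\begin{cases}
1+\dfrac{\beta^2(1-2\beta)}{1-3\beta+3\beta^2}, & \beta\le1/3,\\[2ex]
(1+2\beta)(1-\beta), & \beta\ge1/3.
\end{cases}
\]
The first branch increases and the second decreases, so the gap is at most its value $10/9$ at $\beta=1/3$.

\textbf{Remark (role of communication). } Theorem~\ref{thm:het} needs the limit of $o(d)$ bits. If clients post whole gradients, the proof of Lemma~\ref{lem:lottery}(i) shows that the coordinate-wise trimmed mean errs by at most $\rho\zeta$. The best base for this estimate then loses at most $2\rho r\zeta$, which vanishes with $\beta$.

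\section{Conclusions}\label{sec:conclusion}
A Byzantine minority lowers the ratio of FSM when clients send only votes, and one score per proposal removes this loss. With scores, the optimal ratio is $1-\ee^{-1/\lfloor N/N^+\rfloor}$ at every Byzantine rate, the number of rounds does not depend on the rank, and a small Byzantine fraction affects the heterogeneity loss only to second order.

Some questions remain open. We have not determined the exact heterogeneity constant for $0<\beta<1/2$, and we do not claim that the constant $3$ for unknown $\zeta$ is optimal. Our results are theoretical: the cost of $\mathsf{ScoreFSM}$ on a real blockchain, and what its scores reveal about private data, have yet to be studied.

\end{document}
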